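\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\W}{\mathrm{W}}
\newcommand{\U}{\mathrm{U}_i}
\newcommand{\G}{\mathrm{G}}
\newcommand{\pob}{\mathrm{PoB}}
\newcommand{\poa}{\mathrm{PoA}}

\begin{document}
\title{A Short Proof of the Trade-off Between Asymptotic and
One-Round Guarantees in Set Covering Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The utility rule of a set covering game governs both the quality of its
equilibria and the quality of the first round of best responses. Konda,
Chandan, Grimsman and Marden determined the exact trade-off between these two
guarantees, for nonnegative rules, any number of agents, an empty initial
state and worst-case tie-breaking. We give a short, self-contained proof of
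their theorem in the same generality. One small game per congestion level
shows that every rule with a given equilibrium guarantee lies, after scaling,
pointwise above one explicit rule. Two direct summations do the rest. The
proof needs no linear programming, no general formula for the price of
anarchy, and no reduction to monotone rules.
\end{abstract}

\section{Introduction}
\label{sec:int}

One way to coordinate a multi-agent system is to give each agent a local
utility and let the agents take turns maximizing it. Such a design can be
judged by its worst Nash equilibrium, or by the worst state it can reach after
a few rounds of play. In set covering games the two criteria favor different
designs. Gairing's rule \cite{gairing} secures a fraction $1-1/e$ of the
optimal welfare at every equilibrium. The marginal contribution rule secures
only $1/2$, but it does so after one round.

Konda, Chandan, Grimsman and Marden \cite[Thm.~2]{konda} computed the best
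one-round guarantee compatible with each equilibrium guarantee between these
values, and found that it falls to zero at $1-1/e$. The same curve reappears in
\cite[Thm.~5]{konda22} and \cite[Thm.~3]{konda24}. The proof in \cite{konda}
relies on three tools. The first is a dual linear program for the one-round
guarantee, with constraints indexed by pairs of sets of agents. The second is
the exact price of anarchy of an arbitrary nonnegative rule
\cite[Thm.~3]{part2}, which rests on the linear programming theory of
\cite{part1}. The third is an exchange argument, comparing two lists of seven
expressions, that reduces the problem to non-increasing rules. We know of no
simpler earlier proof, although we have not examined the appendices of
\cite{konda22,konda24}.

We show that all three tools can be dropped. The one-round guarantee depends
only on the sum of the values of the normalized rule, so a pointwise lower
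bound on a competing rule is all that one needs. An explicit game supplies
this bound whether or not the rule is monotone. The price of anarchy then has
to be computed for the optimal rule alone.

Several ingredients are borrowed. The closest work on the equilibrium side is
by Ramaswamy, Paccagnan and Marden \cite{ramaswamy}. They showed with a
multi-level game that Gairing's bound is tight for non-increasing rules, and
they met the same optimal rule in a trade-off with the price of stability. Our
equilibrium estimate is a version of the smoothness argument
\cite{gairing,roughgarden}. The game in Lemma~\ref{lem:game} is a small member
of the family of cyclic two-action constructions in \cite{roughgarden,part1}.
Our one-round estimate combines the classical analysis of the greedy algorithm
\cite{fisher} with Rosenthal's potential \cite{rosenthal}; see \cite{mirrokni}
for a related bound under equal sharing. The game in Lemma~\ref{lem:round},
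the inductive comparison of rules and the argument for Theorem~\ref{thm:mc}
come from \cite{konda}. Every step of the proof is written out below.

Our contribution is the shorter route to the theorem:
\begin{enumerate}
\item a direct summation replaces the linear program for the one-round
guarantee;
\item a game with $j+1$ agents, valid for every nonnegative rule, and one
estimate for the optimal rule replace both the general price of anarchy formula
and the exchange argument.
\end{enumerate}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the
results. Section~\ref{sec:proof} proves the trade-off,
Section~\ref{sec:example} traces the proof in one case, and
Section~\ref{sec:conc} concludes.

\section{Model}
\label{sec:model}

\noindent\emph{Notation.} We write $\mathbb{N}=\{1,2,\dots\}$ and adopt the
convention $1/\infty=0$. The model is that of \cite{konda}.

\subsection{Games and Best Response Dynamics}

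A \emph{set covering game} has agents $1,\dots,n$ and a finite set of
resources, where resource $r$ has value $v_r\ge0$. The actions of agent $i$
form a family of sets of resources that includes the null action
$\varnothing$. For a joint action $a=(a_1,\dots,a_n)$, let
$R(a)=\bigcup_i a_i$, and let $|a|_r$ count the agents with $r\in a_i$. A
\emph{utility rule} is any function $f:\mathbb{N}\to\mathbb{R}_{\ge0}$. Welfare
and utilities are
\begin{equation*}
\W(a)=\sum_{r\in R(a)}v_r,\qquad \U(a)=\sum_{r\in a_i}v_r f(|a|_r).
\end{equation*}
We consider games whose optimal welfare is positive.

A \emph{best response} of agent $i$ maximizes $\U$ while the other actions
$a_{-i}$ stay fixed. In a \emph{Nash equilibrium}, every agent plays a best
response. The set $\mathrm{NE}$ of equilibria is nonempty, since these are
congestion games \cite{rosenthal}.

\begin{defn}
In a \emph{round}, agents $1,\dots,n$ in turn switch to a best response, with
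ties broken arbitrarily. The set $\mathrm{end}(k)$ consists of the joint
actions that can result from $k$ rounds started at
$(\varnothing,\dots,\varnothing)$.
\end{defn}

\subsection{Prices of Best Response and Anarchy}

The \emph{price of best response} and \emph{price of anarchy} of a game $\G$
are
\begin{align*}
\pob(\G,k)&=\frac{\min_{a\in\mathrm{end}(k)}\W(a)}{\max_b\W(b)},\\
\poa(\G)&=\frac{\min_{a\in\mathrm{NE}}\W(a)}{\max_b\W(b)}.
\end{align*}
Their infima over all games with rule $f$, with any number of agents, are
$\pob(f,k)$ and $\poa(f)$. Restricting the first infimum to games with $n$
agents gives $\pob(f,n,k)$.

If $f(1)=0$, all these guarantees vanish. Indeed, suppose that the only
non-null action in the game lets one agent take a resource of value $1$. That
agent may then stay at $\varnothing$ forever. If $f(1)>0$, dividing $f$ by
$f(1)$ changes no best response. It therefore suffices to prove the theorems
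below for \emph{normalized} rules, meaning those with $f(1)=1$.

\section{Main Results}
\label{sec:main}

Both theorems in this section are due to \cite{konda}. We include the first
for completeness. It concerns the \emph{marginal contribution} rule, given by
$f_{MC}(1)=1$ and $f_{MC}(j)=0$ for $j\ge2$.

\begin{thm}
\label{thm:mc}
For all $n\ge2$, $k\ge1$ and utility rules $f$,
\begin{equation*}
\pob(f,n,k)\le\tfrac12=\pob(f_{MC},n,k).
\end{equation*}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:round} below, $f_{MC}$ secures half of the optimum after one
round. Under this rule $\U(a)=\W(a)-\W(\varnothing,a_{-i})$, so later best
responses never lower the welfare.

For the upper bound, let $f$ be normalized. Agent $i\in\{1,2\}$ may take a
shared resource $s$ of value $1$ or a private resource $p_i$ of value $f(i)$.
All other agents have only the null action. Let agent $1$ always take $s$, and
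let agent $2$ take $p_2$ in the first $k-1$ rounds and $s$ in the last. Each
move is a best response, because both non-null actions of the moving agent $i$
pay $f(i)$. The final welfare is $1$, whereas covering $p_1$ and $s$ yields
$2$.
\end{proof}

The main theorem describes how much of this one-round guarantee survives when
a better price of anarchy is required.

\begin{thm}
\label{thm:main}
Let $C\in[\frac12,1-\frac1e]$ and $\chi=\frac{1-C}{C}$. The maximum of
$\pob(f,1)$ over all utility rules with $\poa(f)=C$ is attained and equals
\begin{equation}
\label{eq:frontier}
\Bigg[1+\sum_{j=0}^{\infty}\max\Big\{j!\Big(1-\chi\sum_{\tau=1}^{j}
\frac1{\tau!}\Big),\,0\Big\}\Bigg]^{-1}.
\end{equation}
The same holds under the weaker constraint $\poa(f)\ge C$. Moreover,
$\poa(f)=1-\frac1e$ implies $\pob(f,1)=0$.
\end{thm}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We begin by showing that the one-round guarantee sees only the sum of the rule.

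\begin{lemma}
\label{lem:round}
Let $f$ be a normalized rule and let $S=\sum_{j\ge1}f(j)$, possibly infinite.
Then $\pob(f,1)=1/(1+S)$.
\end{lemma}

\begin{proof}
Let each agent $i\le n$ have the actions $\varnothing$, $\{s\}$ and $\{p_i\}$,
where $v_s=1$ and $v_{p_i}=f(i)$. If all earlier agents took $s$, both
non-null actions pay agent $i$ exactly $f(i)$. So the round can end with
everyone on $s$ and welfare $1$. Moving the first $n-1$ agents to their private
resources gives welfare $1+\sum_{i<n}f(i)$. Letting $n\to\infty$ shows that
$\pob(f,1)\le1/(1+S)$.

For the reverse inequality we may assume $S<\infty$. In any game, let
$a\in\mathrm{end}(1)$, let $b$ be optimal, and let $u_i$ be the utility of
agent $i$ just after its move. The $j$th agent to take $r$ receives $v_rf(j)$
from it, so $\sum_iu_i\le S\,\W(a)$. Resources outside $R(a)$ are free
throughout the round, and agent $i$ could have played $b_i$, so
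$u_i\ge\sum_{r\in b_i\setminus R(a)}v_r$. Hence
\begin{equation*}
\W(b)\le\W(a)+\sum_iu_i\le(1+S)\,\W(a).\qedhere
\end{equation*}
\end{proof}

The designer thus wants $f$ to be as small as possible. The next game shows
that a rule which drops too quickly has a bad equilibrium.

\begin{lemma}
\label{lem:game}
Let $f$ be a normalized rule and let $j\ge1$. If $d=jf(j)-f(j+1)$ is positive,
then $\poa(f)\le1/(1+d)$.
\end{lemma}

\begin{proof}
Take $j+1$ agents. For each agent $i$, create a resource $s_i$ of value $1$ and
a resource $p_i$ of value $d$. The non-null actions of agent $i$ are
\begin{equation*}
a_i=\{s_\ell:\ell\ne i\}\qquad\text{and}\qquad b_i=\{s_i,p_i\}.
\end{equation*}
At $a$, every $s_\ell$ has $j$ users, so each agent earns $jf(j)$. Switching to
$b_i$ earns $f(j+1)+d$, which is the same amount, and switching to
$\varnothing$ earns $0$. Thus $a$ is an equilibrium. Finally, $\W(a)=j+1$ and
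$\W(b)=(j+1)(1+d)$.
\end{proof}

Now fix $C$ and $\chi$ as in Theorem~\ref{thm:main}, so that $C=1/(1+\chi)$ and
$\frac1{e-1}\le\chi\le1$. For $j\ge0$, set
\begin{equation*}
y_j=j!\Big(1-\chi\sum_{\tau=1}^{j}\frac1{\tau!}\Big),\qquad
g(j+1)=\max\{y_j,0\}.
\end{equation*}
Then $y_0=1$ and $y_j=jy_{j-1}-\chi$ for $j\ge1$. It follows that $g(1)=1$ and
\begin{equation}
\label{eq:rec}
g(j+1)=\max\{jg(j)-\chi,\,0\}\qquad(j\ge1),
\end{equation}
where both sides vanish if $y_{j-1}<0$.

\begin{lemma}
\label{lem:rule}
The rule $g$ satisfies $\poa(g)=C$.
\end{lemma}

\begin{proof}
Since $g(1)-g(2)=\chi$, Lemma~\ref{lem:game} with $j=1$ gives $\poa(g)\le C$.

Next, $1\le\chi(e-1)=\chi\sum_{\tau\ge1}1/\tau!$, so for $j\ge1$,
\begin{equation}
\label{eq:tail}
y_j\le\chi\sum_{\tau>j}\frac{j!}{\tau!}
\le\chi\sum_{m\ge1}\frac1{(j+1)^m}=\frac{\chi}{j}.
\end{equation}
Therefore $y_{j+1}-y_j=jy_j-\chi\le0$, which also holds for $j=0$. So $g$ is
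non-increasing.

In any game with rule $g$, let $a$ be an equilibrium, let $b$ be optimal, and
put $w_r=g(|a|_r+1)$. A unilateral switch adds at most one user to each
resource, so by switching to $b_i$, agent $i$ earns at least $v_rw_r$ from each
$r\in b_i$. The equilibrium condition and \eqref{eq:rec} now give
\begin{align*}
\sum_{r\in R(b)}v_rw_r&\le\sum_i\U(b_i,a_{-i})\le\sum_i\U(a)\\
&=\sum_{r\in R(a)}v_r\,|a|_r\,g(|a|_r)\\
&\le\sum_{r\in R(a)}v_r(\chi+w_r).
\end{align*}
The numbers $1-w_r$ are nonnegative and vanish outside $R(a)$, so also
\begin{equation*}
\sum_{r\in R(b)}v_r(1-w_r)\le\sum_{r\in R(a)}v_r(1-w_r).
\end{equation*}
Adding the two inequalities yields $\W(b)\le(1+\chi)\W(a)$. Hence
$\poa(g)\ge C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ be a normalized rule with $\poa(f)\ge C$. Lemma~\ref{lem:game} excludes
$jf(j)-f(j+1)>\chi$, so
\begin{equation*}
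f(j+1)\ge\max\{jf(j)-\chi,\,0\}\qquad(j\ge1).
\end{equation*}
Since $f(1)=g(1)$, induction with \eqref{eq:rec} gives $f(j)\ge g(j)$ for all
$j$. By Lemma~\ref{lem:round},
\begin{equation*}
\pob(f,1)\le\Big[1+\sum_{j\ge1}g(j)\Big]^{-1}=\pob(g,1).
\end{equation*}
This value is \eqref{eq:frontier}. By Lemma~\ref{lem:rule}, $g$ meets both
versions of the constraint, so it attains both maxima.

If $C=1-\frac1e$, then $\chi(e-1)=1$ and the first inequality in
\eqref{eq:tail} is an equality. Keeping only the term $\tau=j+1$ gives
$y_j\ge\chi/(j+1)$. The series in \eqref{eq:frontier} then diverges, and
$\pob(f,1)=0$.
\end{proof}

\section{Example}
\label{sec:example}

Take $C=5/8$, so that $\chi=3/5$, and let $f$ be normalized with
$\poa(f)\ge5/8$. The two-agent game of Lemma~\ref{lem:game} forces
$f(2)\ge2/5$. The three-agent game then forces $f(3)\ge2f(2)-3/5\ge1/5$. In the
four-agent game of Lemma~\ref{lem:round}, one round can end with welfare $1$,
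while the optimum is at least $1+1+\frac25+\frac15=\frac{13}5$. Thus
$\pob(f,1)\le5/13$. The rule $g=(1,\frac25,\frac15,0,0,\dots)$ attains this
bound and has price of anarchy exactly $5/8$.

\section{Conclusion}
\label{sec:conc}

The trade-off of \cite{konda} comes down to two facts about normalized
nonnegative rules. The one-round guarantee is $1/(1+\sum_jf(j))$, and for each
$C\in[\frac12,1-\frac1e]$ the rules with price of anarchy at least $C$ have a
pointwise least element. Each fact follows from one family of games and one
summation over agents. It would be interesting to know whether a similarly
direct argument determines the trade-off after $k\ge2$ rounds, which we have
not addressed.

\end{document}
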